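# Universal Agnostic Regression with an Arbitrary Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the universal rates of agnostic regression, for an arbitrary class of bounded functions and an arbitrary convex loss of the residual. For every regular rate $R$ polynomially slower than $n^{-1/2}$, the class is learnable at rate $R$ if and only if it shatters no infinite fat-shattering tree of a certain shape. The shape depends only on $R$ and on the modulus of continuity of the slope of the loss, and the equivalence loses no logarithmic factor. We also determine, for every loss, which classes have exponential or near-exponential rates, and we compute the optimal exponent of every class for each loss $|t|^q$, $q\ge1$. Hanneke and Moran (2026) found four rates in binary classification. Here every exponent in $(0,1)$ occurs, and their upper bounds follow as a special case.

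## 1. Introduction

The classical theory of learning real-valued functions is a minimax theory, governed by the fat-shattering dimension (Kearns and Schapire, 1994; Alon et al., 1997). Its lower bounds use a new distribution for each sample size, so they need not describe the learning curve of any one problem. The theory of *universal* rates (Bousquet et al., 2021) asks instead for rates that hold under each fixed distribution, with constants that may depend on it.

Hanneke and Moran (2026) settled this question for agnostic binary classification. The optimal rate is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow, and infinite trees decide which. They ask for agnostic theories in other settings, regression among them. In regression one expects power laws whose exponents reflect the problem. There is also no canonical loss: squared, absolute, quantile, Huber and $\varepsilon$-insensitive losses are all in common use.

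We treat all convex losses at once, and find that the roles of the class and the loss separate. The class enters only through the infinite trees that it shatters, in which each node holds $m$ points with a margin $\gamma$. For rates polynomially slower than $n^{-1/2}$, the loss enters only through $\omega(\gamma)$, the largest change of its slope over an interval of length $\gamma$. Roughly, a node forces excess risk $\gamma\,\omega(\gamma)$ until the sample size reaches $m/\omega(\gamma)^2$. Our main theorem says that infinite trees of such nodes are the only obstruction to a rate.

**Background.** Attias et al. (2024) study universal rates for *realizable* regression. They classify the rates for the cut-off loss using scaled trees, and exhibit infinitely many rates for the absolute loss. Høgsgaard, Rebeschini and Wegel (2026) study the agnostic squared loss over finite and countable dictionaries, obtaining exponential, nearly exponential and arbitrarily slow rates. For the squared loss, the relation between entropy $\gamma^{-p}$ and the well-specified minimax rate $n^{-2/(2+p)}$ is classical (Yang and Barron, 1999; Rakhlin, Sridharan and Tsybakov, 2017). Lower bounds for a single distribution are known for particular classes (Antos and Lugosi, 1998; Györfi et al., 2002). A transition at $p=2$ for general losses also appears in adversarial online regression (Rakhlin and Sridharan, 2015).

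From Bousquet et al. we take measurable winning strategies, pattern avoidance, and lower bounds along a random branch. From Hanneke and Moran we take the reduction to Bayes-realizable distributions, and the use of transductive empirical risk minimization on partial classes followed by a vote.

**Technical contributions and challenges.** Three difficulties are absent from the binary case.

First, a shattered point constrains a function from one side only, and its exact value may reveal choices made elsewhere in the tree. We show that any tree can be replaced by one that confines values to windows of width $O(\gamma)$, at only a constant cost (Lemma 15). We then build hard label distributions on these windows from the second derivative of the loss (Lemma 7).

Second, the optimal prediction is real-valued, unobserved and possibly not unique, so the learner cannot try all relabelings of a batch. We use a randomized target and enumerate positions of the game instead (Lemmas 10 and 11).

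Third, the known proof of the $o(n^{-1/2})$ rate for partial classes is specific to binary patterns. We replace it by a short argument based on superadditivity (Section 8.2).

## 2. Summary of the Main Results

Let $\mathcal X$ be a Polish space. A *class* is a nonempty set $\mathcal F=\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $f:\Theta\times\mathcal X\to[-1,1]$ is Borel. A *loss* is a convex function $\phi:\mathbb R\to\mathbb R$ with $\phi(t)\to\infty$ as $|t|\to\infty$. A *distribution* is a law $P$ of $(X,Y)$ on $\mathcal X\times\mathbb R$ under which $Y$ is bounded. The bound is not known to the learner.

A learner $\hat f_n$ is a universally measurable real-valued function of $n$ independent examples and a test point. Write
$$L_P(g)=\mathbf E\,\phi(g(X)-Y),\qquad \mathcal E_P(n)=\mathbf E\,L_P(\hat f_n)-\inf_{f\in\mathcal F}L_P(f).$$
A *rate* is a nonincreasing function $R:(0,\infty)\to(0,\infty)$ tending to $0$. We use the terminology of Hanneke and Moran.

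- $\mathcal F$ is **learnable at rate $R$** if some learner has, for every $P$, constants $C,c>0$ with $\mathcal E_P(n)\le CR(cn)$ for all $n$.
- The optimal rate is **exactly $e^{-o(n)}$** if the bound $O(e^{-\psi(n)})$ is achievable in this sense for every $\psi(n)=o(n)$, but the rate $e^{-n}$ is not.
- The optimal rate is **exactly $o(n^{-1/2})$** if some learner has $\mathcal E_P(n)\le o(n^{-1/2})$ for every $P$, but $\mathcal F$ is learnable at no fixed rate $R(n)=o(n^{-1/2})$.

A rate is **regular** if $t^\alpha R(t)$ is nondecreasing for some $\alpha<1$, and **slow** if this holds for some $\alpha<1/2$. For example, $t^{-1/3}$ and $1/\ln(e^3+t)$ are slow.

The second derivative $\phi''$ is a positive measure. For each $B$ with $\phi''([-B,B])>0$, which includes all large $B$, define the **modulus**
$$\omega_B(\gamma)=\sup_{t\in\mathbb R}\ \phi''\big([t,t+\gamma]\cap[-B,B]\big).$$
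For $\gamma\le1$ and large $B$, it has order $1$ for the absolute, quantile and $\varepsilon$-insensitive losses. It has order $\gamma$ for the squared and Huber losses, and order $\gamma^{q-1}$ for $|t|^q$ with $1<q<2$.

Fat-shattering trees are defined in Section 3. Each node has a number of points $m$ and a margin $\gamma$. Such a tree is:

- a **Littlestone tree** if every node has $m=1$;
- a **$p$-tree** if every node at level $k$ has $m\ge k\gamma^{-p}$;
- an **$(R,\omega)$-tree** if every node at level $k$ has
$$\gamma\,\omega(\gamma)\ \ge\ k\,R\big(m/\omega(\gamma)^2\big).$$

The following is our main result.

**Theorem 1.** *For every loss, class $\mathcal F$ and slow rate $R$, the class is learnable at rate $R$ if and only if there is no $B$ for which it shatters an infinite $(R,\omega_B)$-tree.*

The fastest rates do not depend on the loss.

**Theorem 2.** *For every loss and every class with $|\mathcal F|\ge2$, the following hold.*

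1. *If $\mathcal F$ is finite, it is learnable at rate $e^{-n}$, and no learner has super-exponential decay under every $P$.*
2. *If $\mathcal F$ is infinite and shatters no infinite Littlestone tree, its optimal rate is exactly $e^{-o(n)}$.*
3. *If $\mathcal F$ shatters an infinite Littlestone tree, it is learnable at no rate $R(n)=o(1/n)$.*

Let $p(\mathcal F)\in[0,\infty]$ be the supremum of all $p>0$ for which $\mathcal F$ shatters an infinite $p$-tree, or $0$ if there are none. A *quantile loss* is $\max\{(1-\theta)t,-\theta t\}$ with $0<\theta<1$. Up to scaling, this includes the absolute loss. A loss is *locally exp-concave* if on each bounded interval $e^{-\eta\phi}$ is concave for some $\eta>0$.

**Theorem 3.** *For every class $\mathcal F$, the following hold.*

1. *For every loss, if $p(\mathcal F)<2$, then some learner has $\mathcal E_P(n)\le o(n^{-1/2})$ for every $P$.*
2. *For every loss and $p>0$, if $\mathcal F$ shatters an infinite $p$-tree, then it is not learnable at rate $n^{-2/(2+p)}$. For locally exp-concave losses and $p<2$, the converse holds.*
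3. *For a quantile loss, if $\mathcal F$ shatters an infinite Littlestone tree, then it is learnable at no rate $R(n)=o(n^{-1/2})$. If also $p(\mathcal F)<2$, its optimal rate is therefore exactly $o(n^{-1/2})$.*

**Corollary 4.** *Let $\phi(t)=|t|^q$ with $q\ge1$, and put $\kappa=\min\{q,2\}$. Let $\mathcal F$ shatter an infinite Littlestone tree, and put $p=p(\mathcal F)$. The supremum of the exponents $\alpha$ for which $\mathcal F$ is learnable at rate $n^{-\alpha}$ (or $0$ if there are none) is*
$$\frac{\kappa}{p+2\kappa-2}\ \text{ if }p\ge2,\qquad \frac2{2+p}\ \text{ if }p<2\text{ and }q>1,\qquad \frac12\ \text{ if }p<2\text{ and }q=1.$$

Every value of $p$ in $(0,\infty)$ occurs. On $\mathcal X=\mathbb N$, the class $\{f:|f(i)|\le i^{-1/p}\text{ for all }i\}$ shatters at most $\gamma^{-p}$ points with margin $\gamma$. Using disjoint blocks of integers at successive levels gives a $p'$-tree for each $p'<p$. Similarly, the $1$-Lipschitz functions on $[0,1]^d$ have $p=d$. For $d\ge3$ and $1\le q\le2$ they are learnable at rate $n^{-q/(d+2q-2)}$, and at no faster power.

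The exponent $p(\mathcal F)$ cannot be read off from the fat-shattering dimension. On $\mathbb N\times[0,1]^d$, take the functions that vanish outside one copy $\{j\}\times[0,1]^d$ and are $j$-Lipschitz on it. This class has infinite fat-shattering dimension at every margin up to $1$. It still has $p=d$, because some edge at the root of any tree forces a nonzero value and so fixes $j$.

Finally, let the class and the labels be $\{\pm1\}$-valued, and use the absolute loss. Littlestone trees are then the usual ones, and an infinite $p$-tree contains an infinite VCL tree. The excess classification error of $\operatorname{sign}g$ over the Bayes error is at most the corresponding excess absolute loss of $g$. Our learners for infinite classes are Bayes-consistent, so Theorems 2 and 3 imply the upper bounds of Hanneke and Moran.

## 3. Additional Definitions and Notation

**Definition 5.** An infinite **fat-shattering tree** is a rooted tree without leaves in which each node carries points $x_1,\dots,x_m\in\mathcal X$ with $m\ge1$, thresholds $s_1,\dots,s_m\in\mathbb R$, and a margin $\gamma>0$. The node has one outgoing edge for each $\sigma\in\{\pm1\}^m$. A function $f$ *follows* that edge if
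$$\sigma_l\,(f(x_l)-s_l)\ge\gamma\qquad\text{for all }l\le m.$$
A class **shatters** the tree if every finite path from the root is followed by some member of the class. The root is at level $1$.

All margins in a shattered tree are at most $1$. By replacing each child with one of its descendants, we may replace the factor $k$ in the conditions of Section 2 by any positive sequence tending to infinity. Hence, if $\omega(\gamma)$ has order $\gamma^{\kappa-1}$, a class shatters an infinite $(t^{-\alpha},\omega)$-tree exactly when it shatters an infinite $p$-tree with
$$p=2+\kappa\,(1/\alpha-2).\tag{1}$$
Since $|t|^q$ is locally exp-concave for $q>1$, Corollary 4 follows from (1) and Theorems 1–3.

From now on, $\omega$ is either some $\omega_B$ or the identity function. In both cases it is positive, nondecreasing and subadditive, so
$$\omega(\Lambda\gamma)\le2\Lambda\,\omega(\gamma)\quad(\Lambda\ge1),\qquad \omega(\gamma)\ge c\gamma\quad(\gamma\le2).\tag{2}$$
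The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\phi,\omega,R,p$, and in upper bounds on $P$ and a batch size $b$. They never depend on the sample size, the sample or a node.

For $v\in\mathbb R^N$ let $\|v\|^2=\frac1N\sum_iv_i^2$. For $V\subseteq\mathbb R^N$, let $M(V,t)$ be the largest size of a subset with all pairwise distances greater than $t$. Let $\operatorname{fat}_t(V)$ be the largest number of coordinates on which, for some thresholds, every sign vector is followed with margin $t$ by a member of $V$.

All our learners take values in $[-2,2]$. In upper bounds we may therefore assume that a bound on $|Y|$ is known. Indeed, the smallest integer bounding the observed labels equals the smallest almost sure integer bound, except with probability $e^{-cn}$. Define
$$r(a,x)=\mathbf E[\phi(a-Y)\mid X=x]-\min_{|a'|\le2}\mathbf E[\phi(a'-Y)\mid X=x].$$
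This *regret* is convex in $a$ and nonnegative on $[-2,2]$. Let $L^*$ be the least risk of a $[-2,2]$-valued function, so that $L_P(g)-L^*=\mathbf E\,r(g(X),X)$. We call $P$ **Bayes-realizable** if $\inf_{\mathcal F}L_P=L^*$. Given a sample $X_{\le N}=(X_1,\dots,X_N)$, write $\bar r(v)=\frac1N\sum_ir(v_i,X_i)$.

## 4. Supporting Lemmas

### 4.1 Entropy without logarithms

We use Theorem 1.3 of Rudelson and Vershynin (2006). Suppose a class $U$ of real functions satisfies $\operatorname{fat}_{at}(U)\le\frac12\operatorname{fat}_t(U)$ for some $a>1$ and all $t>0$. Then, for every finitely supported probability measure, the logarithm of the $L_2$ packing number of $U$ at scale $t$ is at most $C\operatorname{fat}_{ct}(U)$, where $c,C$ depend only on $a$.

**Lemma 6.** *For every $p>0$ there is $C_p\ge1$ with the following property. If $V\subseteq[-1,1]^N$ satisfies $\operatorname{fat}_t(V)\le d(\gamma/t)^p$ for all $t\ge\gamma$, then $\ln M(V,t)\le C_p\,d(\gamma/t)^p$ for all $t\ge C_p\gamma$.*

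*Proof.* Let $u(t)=\lfloor d(\gamma/t)^p\rfloor$ for $t>\gamma$, and $u(t)=\lfloor(d+N)(\gamma/t)^p\rfloor$ for $t\le\gamma$. This function is nonincreasing and left-continuous, so some box $U=\prod_{i\ge1}[-u_i,u_i]$ has $\operatorname{fat}_t(U)=u(t)$. Then
$$u(t)\le\operatorname{fat}_t(V\times U)\le2u(t),\qquad u(4^{1/p}t)\le u(t)/4.$$
Apply the cited theorem to $V\times U$, with the uniform measure on the coordinates of $V$. ∎

### 4.2 Hard distributions

The next lemma turns curvature of the loss into a family of label distributions.

**Lemma 7.** *Let $J\subseteq[-1,1]$ be a closed interval of length $\delta>0$, and put $h=\omega(\delta)/\delta$. There are laws $\nu_v$, $v\in J$, supported in an interval depending only on $\phi$ and $\omega$, such that $\Psi_v(a)=\int\phi(a-y)\,\nu_v(dy)$ is minimized at $a=v$, and for all $a,v,v'\in J$,*
$$\Psi_v(a)-\Psi_v(v)\ge ch(a-v)^2,\qquad \mathrm{KL}(\nu_v\|\nu_{v'})\le Ch^2(v-v')^2 .$$

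*Proof.* Let $\omega=\omega_B$, or, if $\omega$ is the identity, fix any $B$ for which $\omega_B$ is defined. By (2), $c\le h\le C\omega_B(\delta)/\delta$. Fix $D\ge B+4$ such that $\phi'\ge c$ on $[D-1,\infty)$ and $\phi'\le-c$ on $(-\infty,1-D]$. Choose $t_0\in[-B,B]$ with
$$\phi''\big([t_0-\delta,t_0+\delta]\cap[-B,B]\big)\ge\omega_B(\delta)/2.$$

Let $s$ be the midpoint of $J$, and let $\chi(u)=\delta/(\delta^2+u^2)$. Let $\nu^0$ have density $\chi(s-y-t_0)/Z$ on $[-D,D]$. The normalizer $Z$ lies in $[\pi/2,\pi]$. The risk $\Psi^0$ under $\nu^0$ has second derivative
$$(\Psi^0)''(a)=\frac1Z\int_{|t-a|\le D}\chi(t-t_0+s-a)\,\phi''(dt).$$
Put
$$\Gamma=\int_{|t|\le D-1}\chi(t-t_0)\,\phi''(dt)\ \ge\ \frac{\omega_B(\delta)}{4\delta}\ \ge\ c.$$
Since $|(\ln\chi)'|\le1/\delta$, a shift by at most $\delta/2$ changes $\chi$ by a factor of at most $2$. The range $D-1<|t|\le D+1$ contributes at most a constant. Hence $c\Gamma\le(\Psi^0)''\le C\Gamma$ on $J$.

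Let $\nu^+$ and $\nu^-$ be uniform on $[D,D+1]$ and $[-D-1,-D]$. Write $g^0,g^+,g^-$ for the derivatives of the three risks on $[-1,1]$. All three are bounded by a constant. Also $g^\pm$ are $C$-Lipschitz, $g^+\le-c$ and $g^-\ge c$. With $\lambda=c_0h/\Gamma\le Cc_0$, define
$$\nu_v=\lambda\nu^0+w(v)\nu^++(1-\lambda-w(v))\nu^-,\qquad w=\frac{(1-\lambda)g^-+\lambda g^0}{g^--g^+}.$$
For a small constant $c_0$, the last two weights are at least $c$. By construction $\Psi_v'(v)=0$, and $\Psi_v''\ge c\lambda\Gamma\ge ch$ on $J$. Finally, $w$ is Lipschitz on $J$ with constant $C(1+\lambda\Gamma)\le Ch$. Bounding KL by the $\chi^2$ divergence gives the last claim. ∎

Next we combine finite hard problems into one distribution. A **scheme** is a finitely branching rooted tree without leaves, in which each node $u$ carries:

- a nonempty class $\mathcal F_u\subseteq\mathcal F$ containing the classes of its children;
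- a sample size $n_u$ and finitely many points $x^u_l$;
- for each $l$, a closed set containing $f(x^u_l)$ for all $f$ in the classes of the children, and a Borel family of label laws $\nu^{u,l}_v$, indexed by this set, such that $v$ is an optimal prediction under $\nu_v^{u,l}$.

All these laws must be supported in one bounded interval. Give the root the mass $\rho=1$, and each child of $u$ the mass $\min\{\rho_u/2,\,1/(16n_u)\}$.

Fix $f_u\in\mathcal F_u$ for each $u$. For a branch $\beta=(u_1,u_2,\dots)$, let $f_\beta$ be the lexicographically least cluster point of $(f_{u_i})$, on the countable set of all points in the scheme. This is Borel in $\beta$. For $u$ on $\beta$, let $Q_{u,\beta}$ draw $l$ uniformly, set $X=x_l^u$, and draw $Y$ from $\nu^{u,l}_{f_\beta(X)}$. Put
$$P_\beta=\sum_i(\rho_{u_i}-\rho_{u_{i+1}})\,Q_{u_i,\beta}.$$
Let $P_{u,\beta}$ be the same mixture with all components below $u$ replaced by $Q_{u,\beta}$. A *random branch* moves to a uniformly random child at each step.

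**Lemma 8.** *Suppose the following holds for every node $u$, at level $i$ say, and every learner. If $\beta$ is a random branch through $u$ and $\hat f$ is trained on $n_u$ examples from $P_{u,\beta}$, then with probability at least $1/8$,*
$$L_{Q_{u,\beta}}(\hat f)-L_{Q_{u,\beta}}(f_\beta)\ge iR(n_u/i)/\rho_u .$$
*Then $\mathcal F$ is not learnable at rate $R$.*

*Proof.* The function $f_\beta$ is optimal for every component of $P_\beta$, and it is a pointwise limit of members of $\mathcal F$ on the support. So the excess risk under $P_\beta$ is at least $\rho_u/2$ times the displayed difference.

Samples of size $n_u$ from $P_\beta$ and $P_{u,\beta}$ can be coupled to agree with probability at least $15/16$. Therefore, for each $i$, training under $P_\beta$ gives excess risk at least $iR(n_{u_i}/i)/2$ with probability at least $1/16$. It follows that, with probability at least $1/32$ over $\beta$,
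$$\mathcal E_{P_\beta}(n_{u_i})\ge iR(n_{u_i}/i)/64 .$$
By Fatou's lemma, some $\beta$ satisfies this for infinitely many $i$. This excludes every bound $CR(cn)$. ∎

### 4.3 From the absence of trees to partial classes

A **partial class** $G$ assigns to each tuple $\mathbf x\in\mathcal X^N$ a compact, possibly empty set $G(\mathbf x)\subseteq[-1,1]^N$. It must be *hereditary*: $v\in G(\mathbf x)$ implies $v_I\in G(\mathbf x_I)$ for every tuple $I$ of indices. We call $G$ **perfect** for $P$ if, for each $N$, the set $G(X_{\le N})$ almost surely contains a vector with $\bar r=0$.

**Lemma 9.** *Let $\Phi$ be a measurable $[0,\infty]$-valued function of finite tuples with $\Phi(\mathbf x,\mathbf x')\ge\Phi(\mathbf x)+\Phi(\mathbf x')$. Then either $\Phi(X_{\le N})=0$ almost surely for all $N$, or there is $\Delta>0$ with $\liminf_N\Phi(X_{\le N})/N\ge\Delta$ almost surely.*

*Proof.* Take $\Delta=\sup_m\frac1m\mathbf E\min\{\Phi(X_{\le m}),1\}$, and apply the law of large numbers to disjoint blocks of length $m$. ∎

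By heredity, the lemma applies to the least total regret $\min_{v\in G(\mathbf x)}\sum_ir(v_i,x_i)$, with $\min\emptyset=\infty$. Thus a partial class is either perfect or has average regret bounded away from zero.

**Lemma 10.** *If $P$ is Bayes-realizable, there is a random variable $W\in[-1,1]$, jointly distributed with $X$, such that $r(W,X)=0$ almost surely. Moreover, for independent copies $(X_i,W_i)$, the vector $W_{\le N}$ almost surely lies in the closure of $\{f(X_{\le N}):f\in\mathcal F\}$ for every $N$.*

*Proof.* Choose $f_k\in\mathcal F$ with $\mathbf E\,r(f_k(X),X)\to0$. By tightness, we may assume that $(X,f_k(X))$ converges in law to some $(X,W)$. The same then holds for $N$ independent copies.

Because the first marginal is fixed, expectations converge for every bounded function $h(\mathbf x,v)$ that is measurable in $\mathbf x$ and continuous in $v$. (Apply Lusin's theorem to $\mathbf x\mapsto h(\mathbf x,\cdot)\in C([-1,1]^N)$.) Take first $h=r$, and then $h(\mathbf x,v)=\inf_j\|v-f_j(\mathbf x)\|$. Both limits are zero. ∎

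A **schedule** is a decreasing sequence of sets $\mathcal D_k$ of pairs $(m,\gamma)$, each containing some pair for every $\gamma>0$. A $\mathcal D$-tree has $(m,\gamma)\in\mathcal D_k$ at every node of level $k$. All three kinds of trees in Section 2 are of this form.

We use the measurability theorem of Bousquet et al. (2021, Appendix B). Consider an infinite game in which an adversary moves in Polish spaces and a responder moves in countable sets. Suppose the responder's winning set is coanalytic, and each of its wins is decided after finitely many moves. Then either the adversary has a winning strategy, or the responder has a universally measurable one.

**Lemma 11.** *Suppose $\mathcal F$ shatters no infinite $\mathcal D$-tree. There are partial classes $G^j_{\mathbf z}$, for $j\ge1$ and $\mathbf z\in\mathcal X^j$, with the following properties.*

*(a) If $\gamma$ is rational and $(m,\gamma)\in\mathcal D_j$, then $\operatorname{fat}_{2\gamma}(G^j_{\mathbf z}(\mathbf x))<m$ for all $\mathbf z,\mathbf x$.*

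*(b) If $P$ is Bayes-realizable, then almost surely $G^j_{X_{\le j}}$ is perfect for some $j$.*

*Proof.* In round $k$, the adversary presents $m$ points, rational thresholds and a rational margin, with $(m,\gamma)\in\mathcal D_k$. The responder chooses a sign vector. Say that a vector of values *strictly follows* this reply if it satisfies the inequalities of Definition 5 strictly. The responder wins once no $f\in\mathcal F$ strictly follows all replies so far. This condition is coanalytic. A winning strategy for the adversary would give a shattered $\mathcal D$-tree, so we may fix a universally measurable winning strategy for the responder.

A *code* is a finite legal sequence of adversary moves in which the points are replaced by positive integers. There are countably many codes. List them so that the $j$th has fewer than $j$ moves and uses only integers up to $j$, repeating the empty code as needed. Substituting $z_i$ for $i$ turns the $j$th code into a position of the game.

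Let $G^j_{\mathbf z}(\mathbf x)$ consist of those $v\in[-1,1]^N$ such that, for every legal next move from this position on a tuple $\mathbf x_I$, the vector $v_I$ does not strictly follow the strategy's reply. These sets are compact and hereditary.

If $m$ coordinates were shattered with margin $2\gamma$, we could move the thresholds to nearby rationals. Every sign vector, including the reply, would then be strictly followed with margin $\gamma$. This proves (a).

For (b), take $(X_i,W_i)$ from Lemma 10 and play against the strategy as follows. While there is a legal move on some tuple $X_I$ whose reply is strictly followed by $W_I$, make such a move. By Lemma 10, after each round some $f\in\mathcal F$ strictly follows all the replies, so the responder has not won. The play must therefore stop. If it stops at the $j$th code, then $W_I\in G^j_{X_{\le j}}(X_I)$ for every $I$. In particular, the least total regret on $X_{j+1},\dots,X_N$ is zero for all $N$. By Lemma 9, applied given $X_{\le j}$, this has probability zero unless the class is perfect. ∎

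For a batch $\mathbf z\in\mathcal X^b$, put $G_{\mathbf z}=\bigcup_{j\le b}G^j_{z_{\le j}}$. For Bayes-realizable $P$, let $b^*$ be the least $b$ such that a random batch gives a perfect $G_{\mathbf z}$ with probability at least $9/10$. It is finite by (b). By (a) and Lemma 6, for each $b$ and $t$ the number $M(G_{\mathbf z}(\mathbf x),t)$ is bounded independently of $\mathbf z$, $\mathbf x$ and $N$.

*Remark on measurability.* By compactness, the event that $G^j_{\mathbf z}(\mathbf x)$ meets a given closed box is a countable intersection of events that each involve finitely many replies. So these set-valued maps are universally measurable. By the Kuratowski–Ryll-Nardzewski theorem, the nets and minimizers used below can be chosen universally measurably.

### 4.4 From partial classes to learners

The batch size can be identified by testing a list of hypotheses in order, in the spirit of Dembo and Peres (1994).

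**Lemma 12.** *In the setting of Lemma 11, let $A_1,A_2,\dots$ be learners and let $\psi(n)=o(n)$. There is a learner whose expected risk tends to $L^*$ for every $P$. For Bayes-realizable $P$, its excess risk is moreover at most that of $A_{b^*}$ on $\lfloor n/3\rfloor$ examples, plus $O(e^{-\psi(n)})$.*

For all other $P$, the excess risk of this learner is eventually negative. So only Bayes-realizable distributions need to be considered afterwards.

*Proof.* Let $g_1,g_2,\dots$ be the $[-2,2]$-valued simple functions with rational values over a countable algebra generating the Borel sets. Then $\inf_lL_P(g_l)=L^*$ for every $P$. Given a random batch $\mathbf z$ of size $b$ and $m$ further examples, let $T_{b,m,l}$ indicate the event
$$\min_{v\in G_{\mathbf z}(X_{\le m})}\frac1m\sum_{i\le m}\big[\phi(v_i-Y_i)-\phi(g_l(X_i)-Y_i)\big]>m^{-1/4}.$$

If $G_{\mathbf z}$ is perfect, apply Hoeffding's inequality to a vector with $\bar r=0$. The event then has probability at most $\delta_m=e^{-c\sqrt m}$, where $c$ depends only on $\phi$ and the label bound.

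Otherwise, take $\Delta>0$ from Lemma 9. The bounded packing numbers give uniform convergence over $G_{\mathbf z}(X_{\le m})$, conditionally on $X_{\le m}$. So the event has probability tending to $1$ as $m\to\infty$ whenever $L_P(g_l)-L^*<\Delta$.

Consequently, a batch is perfect with probability at least $9/10$ if and only if
$$\mathbf E\,T_{b,m,l}\le1/10+\delta_m\qquad\text{for all }m,l.\tag{3}$$

We may assume $\psi(n)\ge\sqrt n$. Choose integers $k=k_n\to\infty$ with $k^4\psi(n)\le n$ for large $n$. Using disjoint blocks of size $2k$ from the first third of the data, estimate the means in (3) for all $b,m,l\le k$. For large $n$, all estimates are accurate to $1/k$ with probability at least $1-e^{-\psi(n)}$. Let $\hat b$ be the least $b\le k$ whose estimates satisfy (3) with slack $1/k$, or $1$ if there is none. Each $b<b^*$ violates one fixed inequality. Hence, for large $n$, we have $\hat b=b^*$ whenever the estimates are accurate.

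Train $A_{\hat b}$ on the second third of the data to get $\hat g$. On the last third, find the empirically best of $g_1,\dots,g_k$. Return it if it beats $\hat g$ by more than $2/k$, and return $\hat g$ otherwise. For large $n$, all these empirical risks are accurate to $1/k$ with probability at least $1-e^{-\psi(n)}$. The output then has risk at most both $L_P(\hat g)$ and $\min_{l\le k}L_P(g_l)+4/k$. ∎

We now describe the transductive rule. Given $\mathbf z$ and $X_{\le N}$, let $V$ be either $G_{\mathbf z}(X_{\le N})$ or a maximal separated subset of it, as specified in each application. Draw $\tau$ uniformly from $\{0,1\}^N$, and let
$$\hat v\in\operatorname*{argmin}_{v\in V}\sum_i\tau_i\,\phi(v_i-Y_i),\qquad e_N(\mathbf z)=\mathbf E\,\bar r(\hat v).$$
If $V$ is empty, take $\hat v=0$.

**Lemma 13.** *There are learners $A_b$ such that, for Bayes-realizable $P$, the excess risk of $A_{b^*}$ on $n$ examples is at most*
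$$8\,\mathbf E\big[e_N(\mathbf z)\,\mathbf 1\{G_{\mathbf z}\text{ is perfect}\}\big]+Ce^{-cn},\qquad N=\lfloor n/2\rfloor,$$
*where $\mathbf z$ is a random batch of size $b^*$.*

*Proof.* Split half of the data into $k=\lfloor n/(2b)\rfloor$ batches. For each batch, predict at $x$ as follows. Insert $x$ at a uniformly random position $i$ among $N-1$ examples from the other half. Draw $\tau$ conditioned on $\tau_i=0$, compute $\hat v_i$, and average over $i$ and $\tau$. The sequence with the test point inserted is i.i.d. By convexity, the expected regret is therefore at most
$$\frac1N\sum_i\mathbf E[r(\hat v_i,X_i)\mid\tau_i=0]\le2e_N(\mathbf z).$$

Return the median of the $k$ predictions. Except with probability $Ce^{-cn}$, at least $3k/4$ batches are perfect. At each $x$, convexity shows that at least $k/2$ predictions have regret no smaller than that of the median. At least $k/4$ of these come from perfect batches. So the regret of the median is at most $4/k$ times the sum of the regrets over perfect batches. ∎

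To analyze $e_N$, condition on $X_{\le N}$ and define the centered process
$$\xi(v)=\frac1N\sum_i\Big(2\tau_i\,\phi(v_i-Y_i)-\mathbf E[\phi(v_i-Y_i)\mid X_i]\Big).$$
The definition of $\hat v$ gives
$$\bar r(\hat v)\le\bar r(w)+\xi(w)-\xi(\hat v)\qquad\text{for all }w\in V.\tag{4}$$
Since $\phi$ is Lipschitz on bounded sets, $\xi(v)-\xi(w)$ is sub-Gaussian with parameter $C\|v-w\|/\sqrt N$. Dudley's inequality (van der Vaart and Wellner, 1996, Section 2.2) gives
$$\Big(\mathbf E\sup_{v,w\in V,\ \|v-w\|\le\delta}|\xi(v)-\xi(w)|^2\Big)^{1/2}\le\frac C{\sqrt N}\int_0^\delta\sqrt{1+\ln M(V,t)}\,dt.\tag{5}$$

## 5. Exponential and Near-Exponential Rates

This section proves Theorem 2.

### 5.1 Lower bounds

Apply Lemma 7 with $J=[-1,1]$. Let $\mu$ have countable support, and let $f$ lie in the pointwise closure of $\mathcal F$ on that support. Define $P_f$ by $X\sim\mu$ and $Y\sim\nu_{f(X)}$. By convexity, clipping predictions to $[-1,1]$ does not increase their risk under $P_f$, so assume they are clipped. In the $L_2(\mu)$ norm, a predictor $g$ then has excess risk at least $c\|g-f\|_\mu^2$, and $\mathrm{KL}(P_f\|P_{f'})\le C\|f-f'\|_\mu^2$.

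With $\Delta=\|f-f'\|_\mu$, the Bretagnolle–Huber inequality gives
$$\mathcal E_{P_f}(n)+\mathcal E_{P_{f'}}(n)\ge c\Delta^2e^{-Cn\Delta^2}.\tag{6}$$
This proves the lower bound in part 1.

Suppose $\mathcal F$ is infinite. Take distinct $f_1,f_2,\dots\in\mathcal F$, and let $\mu$ charge a point separating each pair. Passing to a subsequence, there is a pointwise limit $f$ with $0<\Delta_i=\|f_i-f\|_\mu\to0$. Consider a learner whose excess risk tends to zero under each $P_{f_i}$. For large $n$, the event $\|\hat f_n-f\|_\mu\ge\Delta_i/2$ has probability at least $1/2$ under $P_{f_i}$. By the data processing inequality for KL, it has probability at least $\frac14e^{-Cn\Delta_i^2}$ under $P_f$. Thus
$$\liminf_n\tfrac1n\ln\mathcal E_{P_f}(n)\ge-C\Delta_i^2\qquad\text{for every }i,$$
which excludes the rate $e^{-n}$.

Suppose $\mathcal F$ shatters an infinite Littlestone tree, and let $\mu$ charge all of its points. The pointwise closure of $\mathcal F$ is compact in $L_2(\mu)$. It is uncountable, since distinct branches give distinct limits. If $\mathcal F$ is learnable at rate $R$, then for some integer $j$, infinitely many $f$ in the closure satisfy $\mathcal E_{P_f}(n)\le jR(n/j)$ for all $n$. These include distinct pairs at arbitrarily small distance $\Delta$. Taking $n=\lceil\Delta^{-2}\rceil$ in (6) shows that $R(n)\ne o(1/n)$.

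### 5.2 Upper bounds

For a finite class, the suboptimal functions have excess risk bounded away from zero. By Hoeffding's inequality, empirical risk minimization selects one of them with exponentially small probability.

Now suppose there is no infinite Littlestone tree, and apply Lemma 11 with $\mathcal D_k=\{(1,\gamma):\gamma>0\}$. By (a), each one-point set $G^j_{z_{\le j}}(x)$ has at most one element. Call it $h_j(x)$, or put $h_j(x)=0$ if there is none. If $G_{\mathbf z}$ is perfect, one of $h_1,\dots,h_b$ has risk $L^*$. Otherwise, on a long sample, each of them would have positive regret somewhere.

Define $A_b$ as follows. Split half of the data into batches of size $b$. For each batch, select the empirically best of its functions $h_1,\dots,h_b$ on the other half. Return the pointwise median of the selected functions.

Let $b=b^*$. There is $\Delta>0$ such that, with probability at least $4/5$, a batch is perfect and each of its functions has risk either equal to $L^*$ or above $L^*+\Delta$. By Hoeffding's inequality and a union bound, more than half of the selected functions have risk $L^*$, except with probability $Ce^{-cn}$. The optimal predictions at each $x$ form an interval, so the median then has risk $L^*$ too. Lemma 12 completes the proof of Theorem 2. ∎

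## 6. A Tree Rules Out Its Rate

**Theorem 14.** *Let $R$ be regular, and let $\omega$ be some $\omega_B$ or the identity. If $\mathcal F$ shatters an infinite $(R,\omega)$-tree, then it is not learnable at rate $R$.*

This gives the necessity in Theorem 1. By (1) with $\kappa=2$, it also gives the lower bound in Theorem 3(2).

The proof has two steps. We first confine the values at each node to short windows, so that Lemma 7 applies. We then discard children until the values at earlier nodes carry almost no information about the next choice.

### 6.1 Confining the values

Call a subclass of $\mathcal F$ **large** if it shatters an infinite $(R,\omega)$-tree. We use the following fact repeatedly:
$$\text{if a finite union of classes is large, then one of them is large.}\tag{7}$$
To see this, take a tree shattered by the union. For each class, the branches all of whose finite prefixes are followed within that class form a closed set. These finitely many closed sets cover all branches, so one of them contains every branch through some node. The corresponding class shatters the subtree below that node, which is again an $(R,\omega)$-tree.

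Write $H(m,\gamma)=\gamma\,\omega(\gamma)/R(m/\omega(\gamma)^2)$.

**Lemma 15.** *There is a constant $A$ with the following property. For every large class $E$ and every $K$, there are points $x_1,\dots,x_m$, thresholds $s_l$ and a margin $\gamma$ such that $H(m,\gamma)\ge K$, and for every $\sigma\in\{\pm1\}^m$ the class*
$$E_\sigma=\{f\in E:\ \gamma\le\sigma_l(f(x_l)-s_l)\le A\gamma\ \text{ for all }l\}$$
*is large.*

*Proof.* Choose $\alpha\in[1/2,1)$ such that $t^\alpha R(t)$ is nondecreasing, and put $p=2/\alpha-2$. In a tree shattered by $E$, take a node with $m_0$ points $\mathbf x$ and margin $\gamma_0$ such that $H(m_0,\gamma_0)\ge160K$.

Let $V$ be the set of $v\in[-1,1]^{m_0}$ such that $\{f\in E:f(\mathbf x)\in O\}$ is large for every neighborhood $O$ of $v$. By (7), $V$ meets every compact set whose preimage in $E$ is large. The members of $E$ following any one edge of the node form a large class, so $\operatorname{fat}_{\gamma_0}(V)=m_0$.

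Choose $\gamma_1\ge\gamma_0$ such that $m_1=\operatorname{fat}_{\gamma_1}(V)$ satisfies
$$m_1\gamma_1^p\ge\tfrac12\sup_{t\ge\gamma_0}t^p\operatorname{fat}_t(V).$$
Project $V$ onto $m_1$ coordinates shattered with margin $\gamma_1$, and fix one witness for each sign vector. For $t\ge\gamma_1$, the projection has $\operatorname{fat}_t\le2m_1(\gamma_1/t)^p$. By Lemma 6 it is covered by at most $2^{m_1/4}$ balls of radius $A_1\gamma_1$, where $A_1$ depends only on $p$. One ball contains at least $2^{3m_1/4}$ witnesses.

Each of these witnesses differs from the center by more than $10A_1\gamma_1$ on a set of at most $m_1/100$ coordinates. There are at most $2^{m_1/4}$ such sets, so at least $2^{m_1/2}$ witnesses share the same one. Delete these coordinates. At least $2^{0.49m_1}$ distinct sign vectors remain. Since
$$\sum_{i\le m_1/10}\binom{m_1}i\le2^{0.47m_1},\tag{8}$$
the Sauer–Shelah lemma gives $m>m_1/10$ remaining coordinates on which all sign vectors occur.

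On each of these coordinates, the values of the witnesses lie in an interval of length $20A_1\gamma_1$ that contains the threshold. Put $\gamma=\gamma_1/2$ and $A=40A_1+1$. Then each $E_\sigma$ contains the preimage of a neighborhood of a point of $V$, so it is large.

It remains to bound $H(m,\gamma)$. Put $\Lambda=\gamma_1/\gamma_0$ and $w=\omega(\gamma_1)/\omega(\gamma_0)\in[1,2\Lambda]$. In passing from $(m_0,\gamma_0)$ to $(m,\gamma)$, the numerator of $H$ is multiplied by at least $\Lambda w/4$. The argument of $R$ is divided by at most $20\Lambda^pw^2$. So the denominator is multiplied by at most
$$(20\Lambda^pw^2)^\alpha\le20\,\Lambda^{2-2\alpha}\,w\,(2\Lambda)^{2\alpha-1}\le40\Lambda w.$$
Hence $H(m,\gamma)\ge H(m_0,\gamma_0)/160\ge K$. ∎

### 6.2 Proof of Theorem 14

We build a scheme whose classes are all large, starting from $\mathcal F$. Suppose we have reached a node $u$ at level $i$, and let $Z$ be the finite set of points at its ancestors. Apply Lemma 15 to $\mathcal F_u$, with $K$ sufficiently large in terms of everything chosen so far, and put $t=m/\omega(\gamma)^2$.

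Since $KR(t)\le\gamma\,\omega(\gamma)\le\omega(1)$, we have $t\to\infty$ as $K\to\infty$. By (2),
$$m=t\,\omega(\gamma)^2\ge c\,t\,\gamma\,\omega(\gamma)\ge c\,tR(t)\ge c\,t^{1-\alpha}.\tag{9}$$

Partition $[-1,1]^Z$ into at most $(3t)^{|Z|}$ cells of side at most $1/t$. By (7), each $E_\sigma$ has a large subclass whose values on $Z$ lie in one cell. By (9), for large $K$ a set $\Sigma$ of at least $2^m/(3t)^{|Z|}\ge2^{0.9m}$ sign vectors share the same cell. Their subclasses are the children of $u$.

At $x_l$ use the laws of Lemma 7 for $J=[s_l-A\gamma,s_l+A\gamma]\cap[-1,1]$, whose length is between $2\gamma$ and $2A\gamma$. Let $n_u=\lfloor c_1t\rfloor$, for a small constant $c_1$.

To verify the hypothesis of Lemma 8, let $\beta,\beta'$ be two branches through $u$. Lemma 7 and (2) give
$$\mathrm{KL}(Q_{u,\beta}\|Q_{u,\beta'})\le C\omega(\gamma)^2=Cm/t.$$
On $Z$, the functions $f_\beta$ and $f_{\beta'}$ differ by at most $1/t$. So the corresponding divergence at each ancestor is at most $C_u/t^2$, where $C_u$ was fixed before $K$. Let $\sigma\in\Sigma$ be the child taken by the random branch. By convexity of KL, its mutual information with the training sample is at most
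$$n_u\sup_{\beta,\beta'}\mathrm{KL}(P_{u,\beta}\|P_{u,\beta'})\le m/100,$$
for small $c_1$ and large $K$.

Let $\hat\sigma_l$ be the sign of $\hat f(x_l)-s_l$. As in (8), a Hamming ball of radius $m/10$ contains at most a fraction $2^{-0.43m}$ of $\Sigma$. Fano's inequality shows that $\hat\sigma$ is within this distance of $\sigma$ with probability at most
$$\frac{m/100+\ln2}{0.43\,m\ln2}\le\frac12.$$
By Lemma 7 and convexity, each wrong sign costs at least $c\gamma\,\omega(\gamma)$ at its point. So, with probability at least $1/2$, the excess risk under $Q_{u,\beta}$ is at least
$$c\gamma\,\omega(\gamma)\ge cKR(t)\ge cKR(n_u/i)/i .$$
For large $K$ this exceeds $iR(n_u/i)/\rho_u$, and Lemma 8 applies. ∎

## 7. Slow Rate Upper Bound

We now prove the sufficiency in Theorem 1. The learner minimizes over a net. The modulus determines how coarse the net may be, and the absence of a tree bounds its size.

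Let $\omega=\omega_B$, where $B$ exceeds the label bound by at least $1$. Suppose $w\in[-1,1]$ and $r(w,x)=0$. Then $w$ is an interior minimizer of the conditional risk on $[-2,2]$, so $0$ is a subgradient there. Between $w$ and any $a\in[-1,1]$, the slope changes by at most $\omega(|a-w|)$. With (2), this gives, for every $\varepsilon>0$,
$$r(a,x)\le|a-w|\,\omega(|a-w|)\le\varepsilon\,\omega(\varepsilon)\Big(1+\frac{2(a-w)^2}{\varepsilon^2}\Big).\tag{10}$$

Apply Lemma 11 to the schedule $\mathcal D_k=\{(m,\gamma):H(m,\gamma)\ge k\}$. Fix $b$ and $N$. Let $\varepsilon$ be the least integer power of $2$ with $\varepsilon\,\omega(\varepsilon)\ge bR(N)$. By subadditivity, $\varepsilon\,\omega(\varepsilon)\le4bR(N)$. Since $R$ is slow, there is $p>2$ such that $t^{1/p}R(t)$ is nondecreasing.

Let $\gamma=\Lambda\varepsilon$ with $\Lambda\in\{1,2,4,\dots\}$, and put $w=\omega(\gamma)/\omega(\varepsilon)\ge1$. Let $m$ be the value of $\operatorname{fat}_{2\gamma}$ for one of the $b$ sets making up $G_{\mathbf z}(X_{\le N})$. If $m\ge1$, Lemma 11(a) gives $H(m,\gamma)<b$, and so
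$$R\big(m/\omega(\gamma)^2\big)>\gamma\,\omega(\gamma)/b\ge\Lambda w\,R(N).$$
By the choice of $p$, this forces $m/\omega(\gamma)^2\le N(\Lambda w)^{-p}$. Since $p>2$,
$$m\le N\omega(\varepsilon)^2\,w^{2-p}\Lambda^{-p}\le N\omega(\varepsilon)^2\Lambda^{-p}.$$
Thus each of the $b$ sets has $\operatorname{fat}_t\le N\omega(\varepsilon)^2(4\varepsilon/t)^p$ for all $t\ge2\varepsilon$. With $t_0=2C_p\varepsilon$, Lemma 6 gives
$$\ln M\big(G_{\mathbf z}(X_{\le N}),t\big)\le\ln b+CN\omega(\varepsilon)^2(\varepsilon/t)^p\qquad(t\ge t_0).$$

Run the transductive rule on a maximal $t_0$-separated subset $V$. If $G_{\mathbf z}$ is perfect, some member of $V$ is within distance $t_0$ of a vector with $\bar r=0$. By (10), it has $\bar r\le C\varepsilon\,\omega(\varepsilon)$. Now (4) and (5) give
$$e_N(\mathbf z)\le C\varepsilon\,\omega(\varepsilon)+\frac C{\sqrt N}+C\omega(\varepsilon)\int_0^\infty\Big(\frac\varepsilon{\max\{t,t_0\}}\Big)^{p/2}dt.$$
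The integral is at most $C\varepsilon$ because $p>2$. Also $N^{-1/2}\le CR(N)$. Hence $e_N(\mathbf z)\le CR(N)$. Lemma 13, followed by Lemma 12 with $\psi(n)=\sqrt n$, completes the proof of Theorem 1. ∎

## 8. Super-Root Rates

This section proves the remaining claims of Theorem 3.

### 8.1 Lower bound for quantile losses

Let $R(n)=o(n^{-1/2})$. We turn a shattered Littlestone tree into a scheme, with $\mathcal F_u$ the class of functions following the path to $u$. At a node $(x,s,\gamma)$, put $\lambda=c_1/\sqrt{n_u}$ for a small constant $c_1$, and use the following label laws.

| | mass at $-2$ | mass at $s-\gamma$ | mass at $s+\gamma$ | mass at $2$ |
|---|---|---|---|---|
| $v\ge s+\gamma$ | $\theta-2\lambda$ | $\lambda$ | $\lambda$ | $1-\theta$ |
| $v\le s-\gamma$ | $\theta$ | $\lambda$ | $\lambda$ | $1-\theta-2\lambda$ |

The right derivative of the risk at $a$ is $\mathbf P(Y\le a)-\theta$. So every $v\in[-1,1]$ in the indicated range is optimal, and a prediction on the wrong side of $s$ has regret at least $\lambda\gamma$.

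These laws depend only on the edge taken. In particular, the components of $P_{u,\beta}$ at the ancestors are determined by $u$. The two laws have divergence at most $C\lambda^2$. For small $c_1$, the two possible distributions of the training sample are therefore within total variation $1/2$. Any learner then has regret at least $c_1\gamma/\sqrt{n_u}$ with probability at least $1/4$. Choose $n_u$ so large that this exceeds $iR(n_u/i)/\rho_u$, and apply Lemma 8. ∎

### 8.2 The $o(n^{-1/2})$ upper bound for every loss

Suppose $\mathcal F$ shatters no infinite $p$-tree, where $0<p<2$. Apply Lemma 11 to the corresponding schedule. Each of the $b$ sets making up $G_{\mathbf z}(\mathbf x)$ has $\operatorname{fat}_t\le Ct^{-p}$ for all $t>0$. Lemma 6 then gives
$$\ln M(G_{\mathbf z}(\mathbf x),t)\le Ct^{-p}\qquad(0<t\le2).\tag{11}$$
Run the transductive rule on all of $G_{\mathbf z}(X_{\le N})$. Fix a perfect $G=G_{\mathbf z}$. By (4) and (5),
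$$\big(\mathbf E\,\bar r(\hat v)^2\big)^{1/2}\le C/\sqrt N.\tag{12}$$
We claim that $\sqrt N\,e_N(\mathbf z)\to0$. As in Hanneke and Xu (2025) and Hanneke and Moran (2026), the idea is to find a nearly optimal vector close to $\hat v$. Here Lemma 9 supplies that vector.

**A comparison vector.** Fix $\delta\in(0,1)$ and $j\in\mathbb N$. Cover $[-1,1]^j$ by finitely many closed cubes $Q$ of side $\delta$. Given $X_{\le j}$, define
$$\Phi_Q(\mathbf x)=\min\Big\{\sum_ir(v_i,x_i):\ (u,v)\in G(X_{\le j},\mathbf x),\ u\in Q\Big\}.$$
By heredity this is superadditive. By Lemma 9, either $\Phi_Q(X_{j+1},\dots,X_N)$ vanishes almost surely for all $N$, or it grows at least linearly.

By (12), the probability that the first $j$ coordinates of $\hat v$ lie in a cube of the second kind tends to $0$. So, with probability tending to $1$, there is $w\in G(X_{\le N})$ with
$$\bar r(w)\le Cj/N,\qquad |w_i-\hat v_i|\le\delta\quad(i\le j).\tag{13}$$

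**Closeness on the whole sample.** Define the nonnegative variable
$$S_N=\sup_{v,w\in G(X_{\le N})}\Big[\frac1{N-j}\sum_{i>j}(v_i-w_i)^2-\frac1j\sum_{i\le j}(v_i-w_i)^2\Big].$$
For $N\ge2j$, the first average is the mean of the averages over the $j$-element subsets of $\{j+1,\dots,N\}$. Heredity therefore gives $\mathbf ES_N\le\mathbf ES_{2j}$.

Swapping the indices $i$ and $i+j$ at random writes $\mathbf ES_{2j}$ as the expected supremum of a Rademacher process indexed by pairs $(v,w)$. The process vanishes when $v=w$, and its increments have sub-Gaussian parameter $C(\|v-v'\|+\|w-w'\|)/\sqrt j$. By (11) and Dudley's inequality, $\mathbf ES_{2j}\le C/\sqrt j$.

**Conclusion.** If (13) holds and $S_N\le\delta^2$, then $\|\hat v-w\|\le2\delta$. Apply (4) and (5) on this event. On its complement, apply (12) and the Cauchy–Schwarz inequality. This gives
$$\limsup_{N\to\infty}\sqrt N\,e_N(\mathbf z)\le C\delta^{1-p/2}+C\big(\delta^{-2}j^{-1/2}\big)^{1/2}.$$
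Letting $j\to\infty$ and then $\delta\to0$ proves the claim. By (12) and dominated convergence, the expectation in Lemma 13 is $o(N^{-1/2})$. Lemma 12 now proves Theorem 3(1). ∎

### 8.3 Exp-concave losses

Keep the assumptions and the rule of Section 8.2, and let $\phi$ be locally exp-concave. It remains to show that $e_N(\mathbf z)\le C\varepsilon^2$ for perfect $G_{\mathbf z}$, where $\varepsilon=N^{-1/(2+p)}$. This is a standard localization argument.

Condition on $X_{\le N}$, and take $w\in V$ with $\bar r(w)=0$. For $u\in V$, put $\zeta_i=\phi(u_i-Y_i)-\phi(w_i-Y_i)$ and $r_i=\mathbf E\zeta_i=r(u_i,X_i)$. Concavity of $e^{-\eta\phi}$ gives
$$\phi\Big(\frac{s+t}2\Big)\le\frac{\phi(s)+\phi(t)}2-\frac1\eta\ln\cosh\Big(\frac\eta2\big(\phi(s)-\phi(t)\big)\Big).$$
The midpoint of $u_i$ and $w_i$ has nonnegative regret, and $\zeta_i$ is bounded. Taking expectations therefore gives $\mathbf E\zeta_i^2\le Cr_i$. So, for a small constant $\lambda>0$,
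$$\mathbf E\exp\Big(\lambda N\big[\xi(w)-\xi(u)-\tfrac12\bar r(u)\big]\Big)=\prod_i\mathbf E\,e^{\lambda(r_i/2-2\tau_i\zeta_i)}\le1.\tag{14}$$

By (11), $V$ is covered by at most $e^{CN\varepsilon^2}$ closed balls of radius $\varepsilon$. In each ball, choose a member $u$ of $V$ with the least $\bar r$. Applying (4), and comparing $\hat v$ with the member chosen in its ball, we obtain
$$\tfrac12\bar r(\hat v)\le\max_u\big[\xi(w)-\xi(u)-\tfrac12\bar r(u)\big]+\sup_{\|v-v'\|\le2\varepsilon}|\xi(v)-\xi(v')|.$$
The first term has expectation at most $C\varepsilon^2$ by (14). The second has expectation at most $C\varepsilon^{1-p/2}/\sqrt N=C\varepsilon^2$ by (5). Lemmas 13 and 12 complete the proof of Theorem 3. ∎

## 9. Conclusions and Future Directions

For every convex loss, infinite fat-shattering trees decide exactly which slow rates are universally achievable. Together with finiteness of the class, they also decide when the rate is exponential or near-exponential. For the losses $|t|^q$, the single number $p(\mathcal F)$ gives the optimal exponent of every remaining class. Above $p=2$ the exponent is set by the smoothness of the loss, and below $p=2$ by its curvature.

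Two questions are not settled here. Our criteria are not exact at the critical rates $n^{-1/2}$ and $1/n$. Also, when $p(\mathcal F)<2$ and the loss is neither a quantile loss nor locally exp-concave, as with the Huber loss, we only place the exponent between $1/2$ and $2/(2+p(\mathcal F))$.
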